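# A merit function for the AHO direction in nonlinear semidefinite programming, and quadratic convergence under strict complementarity and an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonconvex semidefinite programming, the global theory of line search primal-dual Newton methods requires the scaled primal and dual matrices to commute. This excludes the Alizadeh–Haeberly–Overton (AHO) direction. We show that this direction can fail for every choice of common primal-dual step sizes, and that the largest domain on which it has a merit function for all problems is given by $SZ+ZS\succ0$. On this domain we construct a differentiable merit function and a line search method that needs no strictly feasible point. If the primal iterates are bounded, their accumulation points are stationary for the constraint violation, and the feasible ones satisfy the KKT conditions asymptotically. If a primal-dual accumulation point is strictly complementary and satisfies a local error bound, then eventually each iteration solves one linear system and takes the unit step, and the iterates converge Q-quadratically. No constraint qualification, second-order condition or uniqueness of solutions is needed for this. For linear and convex quadratic problems, this behavior occurs from every starting point in the domain if and only if a strictly complementary solution exists.

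**Keywords.** Nonlinear semidefinite programming, Primal-dual interior point method, AHO direction, Merit function, Degeneracy, Quadratic convergence

## 1 Introduction

We are concerned with the nonlinear semidefinite programming (SDP) problem

$$\min\ f(x),\quad x\in\mathbf R^n,\qquad\text{s.t.}\quad g(x)=0,\quad X(x)\succeq0. \tag{1.1}$$

Here $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are smooth, and $\mathbf S^p$ is the space of real symmetric matrices of order $p$. We call the problem *convex* if $f$ is convex, $g$ is affine and $X$ is concave in the semidefinite order. We call it *convex quadratic* if, in addition, $f$ has degree at most two and $X$ is affine.

Primal-dual interior point methods for (1.1) apply Newton's method to a symmetrized form of $X(x)Z=\mu I$. Yamashita, Yabe and Harada [21] proved global convergence of a line search method. Kato, Yabe and Yamashita [8] and Yamakawa and Yamashita [18] derived differentiable merit functions from shifted barrier KKT conditions. These analyses need a scaling that makes the primal and dual matrices commute, so they do not cover the unscaled AHO direction [1]. Locally, Yamashita and Yabe [20] proved superlinear convergence with one Newton step per iteration for the AHO direction, and with two steps for the usual commuting scalings. Okuno [14] extended the two-step theory to another family of directions. These local results assume nondegeneracy, strict complementarity and second-order sufficiency.

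Less is known without nondegeneracy. Okuno [15] constructed the central path under the Mangasarian–Fromovitz constraint qualification (MFCQ), strict complementarity and second-order sufficiency at every multiplier. Bao, Ding, Feng and Li [2] obtained quadratic convergence of a noninterior method under second-order sufficiency and the strict Robinson condition, which makes the multiplier unique. For linear SDP with a strictly complementary solution, the method of Kojima, Shida and Shindoh [9, 10] reduces the gap quadratically with two Newton systems per iteration. Mohammad-Nezhad, Sampourmahani and Terlaky [11] obtained superlinear convergence for strictly feasible linear SDP without strict complementarity, using higher-order predictors that satisfy a regularity condition.

Thus the direction with the best local theory lies outside the global theory, and for nonlinear problems its local theory is confined to nondegenerate solutions. We remove both restrictions.

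1. The AHO direction can fail with every rule for a common step size, even on a linear SDP in one variable. For primal and dual matrices $S$ and $Z$, it has a merit function on the domain $SZ+ZS\succ0$, and no larger domain serves all problems (Section 3).
2. The resulting line search method is globally convergent in the sense of Theorem 4.1, provided that its primal iterates are bounded.
3. If a primal-dual accumulation point is strictly complementary and satisfies a local error bound, then the Armijo rule eventually accepts the unit step, and convergence is Q-quadratic with one linear system per iteration (Theorem 5.1). Solutions and multipliers may be nonisolated, and the multiplier set may be unbounded.
4. Under second-order sufficiency at such an accumulation point, it is enough that *some* multiplier be strictly complementary (Theorem 5.2). For convex quadratic problems, the existence of a strictly complementary solution is necessary and sufficient, with no assumption on the iterates (Theorem 5.3).

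Several ingredients come from earlier work. The shift and the two-part merit function follow [8] and Forsgren and Gill [5]. Monteiro and Pang [12] used the domain $SZ+ZS\succ0$ and the term $\log\det(SZ+ZS)$ in a potential reduction method for monotone problems. Our regularized linear system is related to stabilized SQP [17], to [6], and to the method of Yamashita and Yabe [19] for degenerate nonlinear programs. The use of an error bound in place of nonsingularity follows the local theory of the Levenberg–Marquardt method [22, 3].

Section 2 states the optimality conditions and the outer algorithm. Section 3 treats the directions, the merit function and the inner algorithm. Sections 4 and 5 prove global and quadratic convergence, respectively.

We use the trace inner product for matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm, also on product spaces. We write $A\circ B=(AB+BA)/2$ and $\mathcal L_AB=A\circ B$. The symbols $A^\dagger$ and $[A]_+$ denote the pseudoinverse and the positive semidefinite part of $A$.

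## 2 Optimality conditions and the outer algorithm

Let $L(w)=f(x)-y^Tg(x)-\langle X(x),Z\rangle$ be the Lagrangian, where $w=(x,y,Z)$. If $\mathcal A(x)$ denotes the derivative of $X$ at $x$, then
$$\nabla_xL(w)=\nabla f(x)-\nabla g(x)y-\mathcal A^*(x)Z.$$
We introduce a slack matrix $S$ and put
$$v=(x,y,Z,S),\qquad u=(y,Z),\qquad h=(g(x),\,X(x)-S),$$
$$\Phi(v)=\big(\nabla_xL(w),\ g(x),\ X(x)-S,\ S\circ Z\big).$$
A *KKT point* is a zero of $\Phi$ with $S\succeq0$ and $Z\succeq0$. At such a point $SZ=0$. We shall refer to three conditions on a KKT point $v^*$.

**(SC)** Strict complementarity: $S^*+Z^*\succ0$.

**(EB)** Local error bound: there is $C_0>0$ such that $\operatorname{dist}(v,\Phi^{-1}(0))\le C_0\|\Phi(v)\|$ for all $v$ near $v^*$.

**(SO)** Second-order sufficiency: with $U=\mathcal A(x^*)\xi$,
$$\xi^T\nabla_x^2L(w^*)\xi+2\langle Z^*,U(S^*)^\dagger U\rangle>0 \tag{2.1}$$
for all $\xi\ne0$ such that $\nabla g(x^*)^T\xi=0$ and $N^TUN=0$. Here the columns of $N$ span $\ker S^*$.

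If $x^*$ has a strictly complementary multiplier, the subspace in (SO) is the critical cone, and (SO) is the usual condition [4].

For $\mu>0$, consider the barrier penalty function
$$F_{BP}(x,S,\mu)=f(x)+\frac\mu2\|x\|^2+\frac1{2\mu}\|h\|^2-\mu\log\det S.$$
With $u=-h/\mu$, its stationarity conditions become
$$r(v,\mu):=\Phi(v)+\mu\,(x,y,Z,-I)=0,\qquad S\succ0. \tag{2.2}$$
Following [8], we call (2.2) the shifted barrier KKT (SBKKT) conditions. In [8] only $g$ is shifted. The further shifts allow us to treat problems with no strictly feasible point or with an unbounded solution set.

Our iterates lie in the sets
$$\mathcal D=\{v: S\succ0,\ S\circ Z\succ0\},$$
$$\mathcal N(\mu,c)=\{v\in\mathcal D:\ \|S\circ Z-\mu I\|\le\mu/2,\ \ \|r(v,\mu)\|\le c\mu\}.$$
Any $x$ and $y$, together with $S=Z=I$, give a point of $\mathcal D$. On $\mathcal N(\mu,c)$ the eigenvalues of $S\circ Z$ lie in $[\mu/2,3\mu/2]$.

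In the following algorithm, a *fast* iteration is one that is completed with a single linear system and a unit step. The precise definition is in Section 3.4.

**Algorithm AHOIP**

**Step 0.** (Initialization) Choose $v_0\in\mathcal D$ and $\mu_0>0$. Set $c_0=1$ and $k=0$.

**Step 1.** (Barrier parameter) Set $\mu_{k+1}=\min\{\mu_k/2,\ c_k^4\mu_k^2\}$.

**Step 2.** (Approximate SBKKT point) Apply Algorithm AHOLS with $(v,\mu,c)=(v_k,\mu_{k+1},c_k)$ to obtain $v_{k+1}\in\mathcal N(\mu_{k+1},c_k)$.

**Step 3.** (Update) Set $c_{k+1}=c_k$ if iteration $k$ was fast, and $c_{k+1}=c_k+1$ otherwise. Increase $k$ by one and go to Step 1. □

We omit a termination test, since we study infinite sequences. From $c_k\le k+1$ and $\mu_k\le2^{-k}\mu_0$ we get
$$c_k^j\mu_k\to0\quad\text{for every fixed }j. \tag{2.3}$$
Consequently, for all large $k$,
$$\mu_{k+1}=c_k^4\mu_k^2\qquad\text{and}\qquad v_k\in\mathcal N(\mu_k,c_k). \tag{2.4}$$

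## 3 How to find an approximate SBKKT point

Throughout this section $\mu>0$ is fixed.

### 3.1 How to compute the search directions

Let $G$ be a positive semidefinite approximation of $\nabla_x^2L(w)$, for example $[\nabla^2_xL(w)]_+$. Write $\Delta h=(\nabla g^T\Delta x,\ \mathcal A\Delta x-\Delta S)$. The Newton equations for (2.2) are
$$(G+\mu I)\Delta x-\nabla g\,\Delta y-\mathcal A^*\Delta Z=-\nabla_xL-\mu x, \tag{3.1}$$
$$\Delta h+\mu\Delta u=-h-\mu u, \tag{3.2}$$
$$\Delta S\circ Z+S\circ\Delta Z=\mu I-S\circ Z. \tag{3.3}$$
Equation (3.3) is the AHO linearization. The next lemma is known (see [16, 12]), and we include its short proof.

**Lemma 3.1.** *Let $S\succ0$ and $S\circ Z\succeq\gamma I$ with $\gamma>0$. Then the following hold.*

(i) *$Z\succeq\gamma S^{-1}$ and $S\succeq\gamma Z^{-1}$.*

(ii) *The operator $\mathcal H=\mathcal L_S^{-1}\mathcal L_Z$ satisfies $\langle U,\mathcal HU\rangle\ge0$ for all $U\in\mathbf S^p$.*

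*Proof.* (i) The map $\mathcal L_S^{-1}W=2\int_0^\infty e^{-tS}We^{-tS}dt$ preserves the semidefinite order and sends $I$ to $S^{-1}$. This gives the first inequality, and inversion gives the second.

(ii) Write $U=S\circ M$. Then
$$\langle U,\mathcal HU\rangle=\langle Z\circ M,S\circ M\rangle=\tfrac12\operatorname{tr}(ZMSM)+\tfrac12\operatorname{tr}\big(M(S\circ Z)M\big)\ge0.\qquad\square$$

**Lemma 3.2.** *If $v\in\mathcal D$ and $G\succeq0$, then (3.1)–(3.3) have a unique solution, which depends continuously on $(v,G)$.*

*Proof.* In the homogeneous system, $\Delta Z=-\mathcal H\Delta S$. Multiplying the first equation by $\Delta x$ and using the second, we find
$$\Delta x^T(G+\mu I)\Delta x+\mu\|\Delta u\|^2+\langle\Delta S,\mathcal H\Delta S\rangle=0.$$
Hence $\Delta x=0$ and $\Delta u=0$, and the second equation gives $\Delta S=0$. So the square coefficient matrix is nonsingular. □

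For the first step after a change of $\mu$, we use the exact Hessian and a larger regularization. For $e=(\xi,\eta,V,U)$, with components ordered as in $v$, let $R_\kappa e=(\kappa\xi,\eta,V,0)$. The *stabilized direction* is defined by
$$\big(\Phi'(v)+c\sqrt\mu\,R_\kappa\big)\Delta v=-r(v,\mu),\qquad\kappa\in\{1,\dots,n+1\}. \tag{3.4}$$
This system has the same block structure as (3.1)–(3.3), and its last equation is again (3.3). We use its solution only if
$$\text{the matrix in (3.4) is nonsingular and}\quad\|\Delta v\|^2\le\mu/c. \tag{3.5}$$
The weight $\kappa$ is needed because the primal and dual regularizations can cancel on a nonconvex problem.

### 3.2 A differentiable primal-dual merit function

Fix $\nu>0$. On $\mathcal D$ we define
$$F(v,\mu)=F_{BP}(x,S,\mu)+\nu F_{PD}(v,\mu),$$
$$F_{PD}(v,\mu)=\frac1{2\mu}\|h+\mu u\|^2+\langle S,Z\rangle-\mu\log\det(S\circ Z).$$
We denote by $DF(v;\Delta v)$ the derivative of $F(\cdot,\mu)$ at $v$ along $\Delta v$.

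**Lemma 3.3.** *Let $v\in\mathcal D$, $G\succeq0$ and $W=S\circ Z$. The solution of (3.1)–(3.3) satisfies*
$$\begin{aligned}DF(v;\Delta v)={}&-\Delta x^T(G+\mu I)\Delta x-\frac1\mu\|\Delta h\|^2-\langle\Delta S,\mathcal H\Delta S\rangle\\&-\frac\nu\mu\|h+\mu u\|^2-\nu\|W^{-1/2}(W-\mu I)\|^2.\end{aligned}$$
*In particular, $DF(v;\Delta v)<0$ unless $r(v,\mu)=0$.*

*Proof.* Put $u^+=(y^+,Z^+)=u+\Delta u$. Equations (3.2) and (3.3) give
$$h/\mu=-u^+-\Delta h/\mu,\qquad\mu S^{-1}=Z^++\mathcal H\Delta S.$$
The derivative of $F_{BP}$ is $(\nabla f+\mu x)^T\Delta x+\langle h/\mu,\Delta h\rangle-\langle\mu S^{-1},\Delta S\rangle$. After substitution the terms $\langle Z^+,\Delta S\rangle$ cancel, leaving
$$(\nabla f+\mu x-\nabla g\,y^+-\mathcal A^*Z^+)^T\Delta x-\|\Delta h\|^2/\mu-\langle\Delta S,\mathcal H\Delta S\rangle.$$
By (3.1), the vector in parentheses is $-(G+\mu I)\Delta x$. By (3.2) and (3.3), the derivative of $F_{PD}$ is
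$$-\|h+\mu u\|^2/\mu+\langle I-\mu W^{-1},\mu I-W\rangle.$$
This proves the formula.

All five terms are nonpositive. If they vanish, then $\Delta x=0$ and $\Delta h=0$, so $\Delta S=0$. Also $h+\mu u=0$, so $\Delta u=0$ by (3.2). Thus $\Delta v=0$, which means that $r(v,\mu)=0$. □

**Lemma 3.4.** *Suppose that $F(\cdot,\mu)$ is bounded above on a subset of $\mathcal D$. If $x$ is bounded on this subset, or if the problem is convex, then the subset lies in a compact subset of $\mathcal D$.*

*Proof.* The function $\operatorname{tr}W-\mu\log\det W$ is bounded below and has compact level sets in the positive definite cone. Hence $F_{PD}$ is bounded below, and $F_{BP}$ is bounded above on the subset.

In the convex case, $f$ and $-\operatorname{tr}X$ have affine minorants, and $\log\det S\le\operatorname{tr}S\le\operatorname{tr}X(x)+\sqrt p\,\|h\|$. Therefore
$$F_{BP}\ge\frac\mu2\|x\|^2+\frac1{2\mu}\|h\|^2-C(1+\|x\|+\|h\|)$$
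for some $C$. So $x$ is bounded in this case too.

It follows that $\|X(x)-S\|^2/(2\mu)-\mu\log\det S$ is bounded above, which confines $S$ to a compact set of positive definite matrices. Then $F_{BP}$ is bounded below and $F_{PD}$ is bounded above. This bounds $u$ and confines $S\circ Z$ to a compact set of positive definite matrices. □

### 3.3 Why the domain cannot be enlarged

The merit functions of [8, 21] are defined for all positive definite primal and dual matrices. On that domain no line search can rescue the AHO direction. Muramatsu and Vanderbei [13] found a failure of its affine scaling version, in which $\mu=0$. In the next example, it is the barrier term that drives the iterates toward the boundary. Consider
$$\min\ -3x\quad\text{s.t.}\quad X(x)=\begin{pmatrix}1&x\\x&x\end{pmatrix}\succeq0,\qquad\text{and let}\quad\bar Z=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}. \tag{3.6}$$
The feasible set is $[0,1]$, and $\bar Z$ is strictly dual feasible. Every point of the central path has $x>1/2$.

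**Proposition 3.1.** *Fix $\mu>0$ and a neighborhood $\mathcal U$ of $(0,\bar Z)$. For problem (3.6), let $(\Delta x_k,\Delta Z_k)$ be the classical AHO direction, that is, the Newton direction for $\nabla_xL=0$, $X(x)\circ Z=\mu I$. Let*
$$(x_{k+1},Z_{k+1})=(x_k,Z_k)+\alpha_k(\Delta x_k,\Delta Z_k),$$
*with any $\alpha_k\ge0$ such that $X(x_k)\succ0$ for all $k$. If $(x_0,Z_0)$ is close enough to $(0,\bar Z)$, then the sequence never leaves $\mathcal U$.*

*Proof.* At $(0,\bar Z)$, the $(2,2)$ entry of the linearized complementarity equation reads $-\Delta x=\mu$. The other two entries determine $\Delta Z_{11}$ and $\Delta Z_{12}$, and the linearized equation $\nabla_xL=0$ determines $\Delta Z_{22}$. So the system is nonsingular there.

By continuity, $\Delta x\le-\mu/2$ and $\|(\Delta x,\Delta Z)\|\le C$ on a ball in $\mathcal U$ with center $(0,\bar Z)$ and some radius $\delta$. If the iterates up to index $k$ lie in this ball, then
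$$0<x_{k+1}\le x_0-\frac\mu2\sum_{j\le k}\alpha_j.$$
Hence iterate $k+1$ is within $2Cx_0/\mu$ of the starting point. The claim follows by induction for every starting point within $\delta/(1+2C/\mu)$ of the center. □

We return to system (2.2). Let $\mathcal U$ be an open set on which $S\succ0$ and the Jacobian of $r(\cdot,\mu)$ is nonsingular. By a *merit function on $\mathcal U$* we mean any $C^1$ function on $\mathcal U$ that has compact level sets and a nonpositive derivative along the Newton direction. Lemmas 3.2–3.4, with $G=\nabla_x^2L$, provide one on $\mathcal D$ for every convex problem.

**Proposition 3.2.** *Let $S_0,Z_0\succ0$, and suppose that $S_0\circ Z_0$ has a negative eigenvalue. Consider the linear SDP $\min\{M\operatorname{tr}x: x\in\mathbf S^p,\ x\succeq0\}$. For all large $M$, it has no merit function on any open set that contains a point $v_0=(x_0,Z_0,S_0)$.*

*Proof.* Suppose that one exists. The solution of $\dot v=\Delta v$ with $v(0)=v_0$ stays in a compact level set, so it exists for all $t\ge0$. It satisfies $r(v(t),\mu)=(1-s)r(v_0,\mu)$, where $s=1-e^{-t}$. In particular,
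$$S\circ Z=W_s:=(1-s)S_0\circ Z_0+s\mu I.$$
Fix $s>0$, independently of $M$, such that $W_s$ has a negative eigenvalue.

The other blocks of $r$ are $MI-Z+\mu x$ and $x-S+\mu Z$. Eliminating $x$ gives $(1+\mu^2)Z=sMI+\mu S+B$, where $B=(1-s)\{(1+\mu^2)Z_0-\mu S_0\}$. Hence
$$(1+\mu^2)W_s=sMS+\mu S^2+S\circ B.$$
Since $S\succ0$, taking traces gives $\|S\|=O(1/M)$. Thus $(1+\mu^2)W_s\succeq S\circ B$ with $\|S\circ B\|=O(1/M)$, which is impossible for large $M$. □

Note that $S\circ(Z-\epsilon S^{-1})=S\circ Z-\epsilon I$. So every open set of positive definite pairs that is not contained in $\{S\circ Z\succ0\}$ contains a pair as in Proposition 3.2. In this sense $\mathcal D$ is the largest domain that serves all problems.

### 3.4 Algorithm AHOLS

Fix $\beta\in(0,1)$ and $\varepsilon_0\in(0,1/2)$. Given a descent direction $\Delta v$, the *line search* finds the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that $v+\alpha\Delta v\in\mathcal D$ and
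$$F(v+\alpha\Delta v,\mu)\le F(v,\mu)+\varepsilon_0\alpha\,DF(v;\Delta v). \tag{3.7}$$
It then replaces $v$ by $v+\alpha\Delta v$. Such an $\alpha$ exists because $\mathcal D$ is open and $F$ is differentiable.

The weight $\kappa$ is initially $1$ and is carried over from one call of the following algorithm to the next.

**Algorithm AHOLS**

**Step 0.** (Input) Receive $v\in\mathcal D$, $\mu>0$ and $c\ge1$.

**Step 1.** (Stabilized direction) Run cyclically through $\{1,\dots,n+1\}$, beginning with the current $\kappa$, and keep the first value that passes (3.5). If no value passes, or if the resulting direction has $DF(v;\Delta v)\ge0$, go to Step 3.

**Step 2.** (First line search) Perform the line search. If $\alpha=1$ and the new point lies in $\mathcal N(\mu,c)$, return it.

**Step 3.** (Termination) If $v\in\mathcal N(\mu,1)$, return $v$.

**Step 4.** (Newton step) Choose $G\succeq0$, solve (3.1)–(3.3), perform the line search, and go to Step 3. □

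An iteration of Algorithm AHOIP is *successful* if Algorithm AHOLS returns in Step 2. It is *fast* if, in addition, the first value of $\kappa$ passed (3.5). A fast iteration solves exactly one linear system and has no backtracking.

## 4 Global convergence

The following assumptions are in force in Sections 4 and 5.

**Assumptions**

(A1) The functions $f$, $g$ and $X$ have locally Lipschitz continuous second derivatives.

(A2) Either the problem is convex, or the $x$-components of all generated points lie in a bounded set.

(A3) The matrices $G$ remain bounded when $v$ remains bounded.

The choice $G=[\nabla_x^2L]_+$ satisfies (A3).

**Lemma 4.1.** *Every call of Algorithm AHOLS terminates.*

*Proof.* Suppose not. Since $F$ decreases, Lemma 3.4 and (A3) show that the pairs $(v,G)$ of Step 4 have an accumulation point $(\bar v,\bar G)$ with $\bar v\in\mathcal D$, and that $F$ is bounded below along the iterates. We have $r(\bar v,\mu)\ne0$, since otherwise the test in Step 3 would be met.

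By Lemma 3.3, the direction at $(\bar v,\bar G)$ has a negative derivative. So some step $\beta^j$ stays in $\mathcal D$ and satisfies (3.7) strictly. By Lemma 3.2, the same step is acceptable at all nearby pairs. Hence $F$ decreases infinitely often by at least a fixed amount, a contradiction. □

Thus $\{v_k\}$ is an infinite sequence. By (2.3) and (2.4), $r(v_k,\mu_k)\to0$. In particular, every accumulation point of $\{v_k\}$ is a KKT point.

**Lemma 4.2.**

(i) *If only finitely many iterations are unsuccessful, then $\{v_k\}$ converges to a KKT point $v^*$ satisfying (SC), and $\|v_k-v^*\|\le4c_k^2\mu_k$ for all large $k$.*

(ii) *Otherwise there are indices $j(k)\to\infty$ with $v_{j(k)}\in\mathcal N(\mu_{j(k)},1)$ and $v_k-v_{j(k)}\to0$.*

*Proof.* By (3.5), a successful iteration $j$ moves the point by at most $\sqrt{\mu_{j+1}}$. Moreover,
$$\sum_{j\ge k}\sqrt{\mu_{j+1}}\le4\sqrt{\mu_{k+1}}\le4c_k^2\mu_k. \tag{4.1}$$

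(i) Convergence and the estimate follow from (4.1). Suppose that a unit vector $q$ satisfies $S^*q=Z^*q=0$. Then
$$\mu_k/2\le q^T(S_k\circ Z_k)q=(S_kq)^T(Z_kq)\le16c_k^4\mu_k^2,$$
contrary to (2.3).

(ii) Let $j(k)$ be the largest $j\le k$ such that iteration $j-1$ was unsuccessful. That iteration returned in Step 3, and (4.1) bounds the later movement up to index $k$. □

We measure the constraint violation by $\theta(x)=\frac12\|g(x)\|^2+\frac12\|[-X(x)]_+\|^2$.

**Theorem 4.1.** *Suppose that (A1)–(A3) hold, and let $x_k\to\bar x$ along a subsequence. Then the following hold.*

(i) *$\nabla\theta(\bar x)=0$.*

(ii) *If $\bar x$ is feasible, then $\Phi(v_k)\to0$ along the subsequence, with $S_k,Z_k\succ0$.*

(iii) *Suppose that $\bar x$ is feasible and that, for some $C$ and all $x$ near $\bar x$,*
$$\operatorname{dist}(x,\theta^{-1}(0))\le C\sqrt{\theta(x)}. \tag{4.2}$$
*Then $\{v_k\}$ is bounded along the subsequence, and its accumulation points are KKT points.*

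Condition (4.2) follows from the MFCQ [4, Theorem 2.87], but it also allows unbounded multiplier sets.

*Proof.* (i) Along the subsequence,
$$\nabla_xL(w_k)\to0,\quad\mu_ky_k\to-g(\bar x),\quad S_k-\mu_kZ_k\to X(\bar x),\quad\langle S_k,\mu_kZ_k\rangle\to0.$$
The last two limits bound $\|S_k\|^2+\|\mu_kZ_k\|^2$. A symmetric matrix is a difference of two orthogonal positive semidefinite matrices in only one way. Hence $S_k\to[X(\bar x)]_+$ and $\mu_kZ_k\to[-X(\bar x)]_+$. Therefore
$$0=\lim\mu_k\nabla_xL(w_k)=\nabla g(\bar x)g(\bar x)-\mathcal A^*(\bar x)[-X(\bar x)]_+=\nabla\theta(\bar x).$$

(ii) In this case $\mu_ku_k\to0$, so the claim follows from $r(v_k,\mu_k)\to0$.

(iii) By Lemma 4.2, it suffices to bound points $v\in\mathcal N(\mu,1)$ with $x\to\bar x$ and $\mu\to0$. Let $\tilde x$ be a feasible point nearest to $x$, and put $d=\|x-\tilde x\|$. Then $d\to0$. Since $2\theta(x)\le\|h\|^2$ and $\|h+\mu u\|\le\mu$, condition (4.2) gives $d=O(\mu(1+\|u\|))$.

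Let $\psi(\cdot)=y^Tg(\cdot)+\langle Z,X(\cdot)\rangle$. We have $\psi(\tilde x)\ge0$ and
$$\psi(x)=\langle u,h\rangle+\langle S,Z\rangle\le-\mu\|u\|^2+\mu\|u\|+2p\mu.$$
Also $\nabla\psi(x)=\nabla f-\nabla_xL$ is bounded, so $\psi(\tilde x)-\psi(x)=O(d+\|u\|d^2)$. Dividing by $\mu$, we obtain
$$\|u\|^2\le O(1+\|u\|)+O(d)\,\|u\|(1+\|u\|).$$
Hence $u$ is bounded, and so is $S=X(x)+\mu Z+O(\mu)$. □

## 5 Quadratic convergence

### 5.1 Convergence under an error bound

If infinitely many iterations are not fast, then $c_k\to\infty$. We shall show that this is impossible when an accumulation point satisfies (SC) and (EB). In the proofs of Lemmas 5.1 and 5.3, $k$ is large and we abbreviate
$$v=v_k,\quad c=c_k,\quad t=\mu_k,\quad\mu=\mu_{k+1}=c^4t^2,\quad\lambda=c\sqrt\mu.$$
Thus $v\in\mathcal N(t,c)$ and $\lambda\to0$.

The first lemma rules out the Maratos effect, that is, the rejection of good unit steps by the merit function. It needs no regularity condition on the solutions.

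**Lemma 5.1.** *Suppose that $c_k\to\infty$, and let $\mathcal B$ be a bounded set. For all large $k$, if $v_k\in\mathcal B$ and some $\kappa$ passes (3.5), then iteration $k$ is successful.*

*Proof.* Let $\Delta v$ be the direction selected in Step 1. All estimates below are uniform over $\mathcal B$. By (3.3),
$$(S+\alpha\Delta S)\circ(Z+\alpha\Delta Z)=(1-\alpha)S\circ Z+\alpha\mu I+\alpha^2\Delta S\circ\Delta Z.$$
Since $\|\Delta S\circ\Delta Z\|\le\|\Delta v\|^2/2\le\mu/2$, this matrix is positive definite for all $\alpha\in[0,1]$. So $S+\alpha\Delta S$ never becomes singular, and $v^+=v+\Delta v$ lies in $\mathcal D$ with $\|S^+\circ Z^+-\mu I\|\le\mu/2$. By (3.4), (3.5) and (A1),
$$r(v^+,\mu)=-\lambda R_\kappa\Delta v+\mu R_1\Delta v+O(\|\Delta v\|^2)=O(\sqrt c\,\mu).$$
Hence $v^+\in\mathcal N(\mu,c)$ for large $k$.

It remains to prove descent and (3.7) with $\alpha=1$. Put
$$a=\|h\|^2/\mu,\qquad b=\langle S,Z\rangle\ge t/2,\qquad\varphi=\nabla f(x)^T\Delta x.$$
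By (2.3), the quantities $c^2\mu$ and $\mu\log(1/\mu)$ are $o(t)$, and
$$c\|h\|=c^3t\sqrt a\le c^3\sqrt t\,(a+t)=o(a+t).$$
We claim that the following table is correct up to errors $o(a+t)$.

| Term | Derivative along $\Delta v$ | Change from $v$ to $v^+$ |
|---|---|---|
| $f+\mu\lVert x\rVert^2/2$ | $\varphi$ | $\varphi$ |
| $\lVert h\rVert^2/(2\mu)$ | $-a$ | $-a/2$ |
| $\lVert h+\mu u\rVert^2/(2\mu)$ | $-a$ | $-a/2$ |
| $\langle S,Z\rangle$ | $-b$ | $-b$ |
| each logarithmic term | $0$ | $0$ |

The errors in the first and fourth rows are $O(\mu)$. For the second and third rows, (3.4) gives
$$\Delta h=-h-\mu u-\lambda\Delta u=-h+O(c\mu).$$
The value of $h$ at $v^+$ is therefore $O(c\mu)$, and the errors in these rows are $O(c\|h\|+c^2\mu)$. For the last row, Lemma 3.1(i) shows that the inverses of $S$ and $S\circ Z$ are $O(1/t)$ at $v$ and $O(1/\mu)$ at $v^+$. So the changes are $O(\mu\log(1/\mu))$, and the derivatives are $O(\mu\|\Delta v\|/t)=O(c^2\mu)$. This proves the claim.

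Next we bound $\varphi$ from above, using
$$\varphi=\nabla_xL^T\Delta x+\langle u,\Delta h\rangle+\langle Z,\Delta S\rangle.$$
The first term is $O(ct\sqrt\mu)=o(t)$, and the second is $O(\|h\|+c\mu)$. The trace of (3.3) gives $\langle Z,\Delta S\rangle=p\mu-\langle S,Z^+\rangle\le p\mu$. Hence $\varphi\le o(a+t)$.

Put $\Gamma=(1+\nu)a+\nu b$, so that $a+t=O(\Gamma)$. The table now yields
$$DF(v;\Delta v)=\varphi-\Gamma+o(\Gamma)<0,$$
$$F(v^+,\mu)-F(v,\mu)-\varepsilon_0DF(v;\Delta v)\le(1-\varepsilon_0)\varphi-(\tfrac12-\varepsilon_0)\Gamma+o(\Gamma)<0.\qquad\square$$

The next lemma shows that one of the regularizations acts on the whole kernel of the Jacobian.

**Lemma 5.2.** *Let $v^*$ be a KKT point satisfying (SC), and put $J^*=\Phi'(v^*)$. There is $\kappa^*\in\{1,\dots,n+1\}$ such that $R_{\kappa^*}e\notin\operatorname{range}J^*$ for every nonzero $e\in\ker J^*$.*

*Proof.* Write $H=\nabla_x^2L(w^*)$. A vector $e=(\xi,\eta,V,U)$ lies in $\ker J^*$ if and only if
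$$H\xi=\nabla g\,\eta+\mathcal A^*V,\qquad\nabla g^T\xi=0,\qquad U=\mathcal A\xi,\qquad Z^*\circ U+S^*\circ V=0. \tag{5.1}$$
For such $e$, let $M=\mathcal L_{S^*+Z^*}^{-1}(U-V)$. The operators $\mathcal L_{S^*}$ and $\mathcal L_{Z^*}$ commute, so the last equation of (5.1) gives $S^*\circ M=U$ and $Z^*\circ M=-V$. For any $e'=(\xi',\eta',V',U')$, it follows that
$$\begin{aligned}\langle(\xi,-\eta,-V,M),J^*e'\rangle={}&\xi'^T(H\xi-\nabla g\,\eta-\mathcal A^*V)-\eta'^T\nabla g^T\xi\\&+\langle V',S^*\circ M-\mathcal A\xi\rangle+\langle U',Z^*\circ M+V\rangle=0.\end{aligned}$$
Consequently, if $R_\kappa e'\in\operatorname{range}J^*$, then
$$B_\kappa(e,e'):=\kappa\,\xi^T\xi'-\eta^T\eta'-\langle V,V'\rangle=0\qquad\text{for all }e\in\ker J^*.$$
It therefore suffices to make $B_\kappa$ nondegenerate on $\ker J^*$.

Since $U=\mathcal A\xi$, the form $\|\xi\|^2+\|\eta\|^2+\|V\|^2$ is positive definite on $\ker J^*$. Relative to it, the form $\|\xi\|^2$ has eigenvalues $\tau_i$, of which at most $n$ are nonzero. The eigenvalues of $B_\kappa$ are $(\kappa+1)\tau_i-1$. Hence $B_\kappa$ is degenerate for at most $n$ values of $\kappa$. □

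**Lemma 5.3.** *Suppose that $c_k\to\infty$, and let $v^*$ be a KKT point satisfying (SC) and (EB). There is $\delta>0$ such that, for all large $k$ with $\|v_k-v^*\|\le\delta$, the value $\kappa^*$ passes (3.5).*

*Proof.* We begin with a consequence of (EB); compare [3]. Let $\bar v$ be a zero of $\Phi$ near $v^*$, let $J=\Phi'(\bar v)$, and let $e$ be a unit vector orthogonal to $\ker J$. Choose a zero $v_s$ nearest to $\bar v+se$. Since $\|v_s-\bar v\|\le2s$, the quotients $(v_s-\bar v)/s$ converge to some $e_0\in\ker J$ along a sequence $s\downarrow0$. Then (EB) gives
$$1\le\|e-e_0\|\le C_0\|Je\|.$$
So $J$ has no singular value in $(0,1/C_0)$.

It follows that the orthogonal projector onto $\ker J$ and the orthogonal projector $Q$ onto $(\operatorname{range}J)^\perp$ depend continuously on the zero $\bar v$. Write $R=R_{\kappa^*}$. By Lemma 5.2 there are $\gamma,\delta>0$ such that, for every zero $\bar v$ within $2\delta$ of $v^*$,
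$$\|Je\|\ge\gamma\|e\|\quad(e\perp\ker J),\qquad\|QRe\|\ge\gamma\|e\|\quad(e\in\ker J). \tag{5.2}$$
We take $\delta$ so small that the inequality in (EB) also holds on this ball.

Now let $\bar v$ be a zero nearest to $v=v_k$, and put $d=\|v-\bar v\|$. Since $v\in\mathcal N(t,c)$, condition (EB) gives $d=O(ct)=O(\sqrt\mu/c)$. Thus $E=\Phi'(v)-J$ is $O(\lambda/c^2)$. Suppose that
$$(J+E+\lambda R)e=Jz+z',$$
and split $e=e_0+e_1$ with $e_0\in\ker J$ and $e_1\perp\ker J$. The first inequality of (5.2) gives
$$\|e_1\|=O(\|z\|+\|z'\|+\lambda\|e\|).$$
Applying $Q$ to the equation and using the second inequality gives
$$\|e_0\|=O(\|z'\|/\lambda+\|e\|/c^2+\|e_1\|).$$
Since $\lambda\to0$ and $c\to\infty$, the terms in $\|e\|$ can be absorbed, and
$$\|e\|=O(\|z\|+\|z'\|/\lambda).$$
Taking $z=0$ and $z'=0$ shows that the matrix in (3.4) is nonsingular. Finally, $-r(v,\mu)=J(\bar v-v)+O(d^2+\mu)$, so
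$$\|\Delta v\|=O(d+\mu/\lambda)=O(\sqrt\mu/c).$$
This is at most $\sqrt{\mu/c}$ for large $k$. □

**Theorem 5.1.** *Suppose that (A1)–(A3) hold and that $\{v_k\}$ has an accumulation point $v^*$ satisfying (SC) and (EB). Then all but finitely many iterations are fast, the whole sequence converges to $v^*$, and*
$$\|v_{k+1}-v^*\|=O(\|v_k-v^*\|^2).$$

*Proof.* Suppose that infinitely many iterations are not fast, so that $c_k\to\infty$. Let $\mathcal B$ be the closed ball about $v^*$ with the radius $\delta$ of Lemma 5.3. Choose $k$ beyond the thresholds of Lemmas 5.1 and 5.3, with $\|v_k-v^*\|\le\delta/2$ and $4\sqrt{\mu_{k+1}}\le\delta/2$. By these lemmas, (4.1) and induction, all later iterates lie in $\mathcal B$ and all later iterations are successful.

A later iteration that is not fast must therefore advance $\kappa$ in the cyclic order. It cannot move $\kappa$ past $\kappa^*$, because $\kappa^*$ always passes (3.5). So there are at most $n$ such iterations, a contradiction.

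Hence $c_k$ is eventually a constant $c$. Lemma 4.2(i) gives $v_k\to v^*$ and $\|v_k-v^*\|\le4c^2\mu_k$. In the other direction,
$$\mu_k/2\le\langle S_k,Z_k\rangle-\langle S^*,Z^*\rangle=O(\|v_k-v^*\|).$$
Since $\mu_{k+1}=c^4\mu_k^2$ for large $k$, the rate follows. □

### 5.2 Conditions on the problem

Theorem 5.1 makes assumptions on an accumulation point. We now derive them from properties of the problem, beginning with (EB).

**Lemma 5.4.** *A KKT point $v^*$ satisfying (SC) also satisfies (EB) if (SO) holds at $v^*$ or if the problem is convex quadratic.*

*Proof.* Choose an orthonormal basis in which $S^*=\operatorname{diag}(S_1,0)$ and $Z^*=\operatorname{diag}(0,Z_2)$ with $S_1,Z_2\succ0$. For $e\in\ker J^*$, the last equation of (5.1) says that
$$V_{11}=0,\qquad U_{22}=0,\qquad V_{12}=-S_1^{-1}U_{12}Z_2.$$
The other equations then give
$$\xi^TH\xi=\langle U,V\rangle=-2\operatorname{tr}(U_{12}^TS_1^{-1}U_{12}Z_2)=-2\langle Z^*,U(S^*)^\dagger U\rangle.$$

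Under (SO), this forces $\xi=0$ and $U=0$. Since $\Phi$ is affine in $(y,Z)$, we get $\Phi(v^*+e)=0$. In the convex quadratic case, $H\succeq0$ forces $U_{12}=V_{12}=0$. Then $\Phi(v^*+e)=(0,0,0,U\circ V)=0$.

In both cases $\Phi$ vanishes on $v^*+\ker J^*$. Write a point near $v^*$ as $v=v^*+e_0+e_1$ with $e_0\in\ker J^*$ and $e_1\perp\ker J^*$. Then
$$\Phi(v)=\Phi(v)-\Phi(v^*+e_0)=J^*e_1+o(\|e_1\|).$$
Since $\operatorname{dist}(v,\Phi^{-1}(0))\le\|e_1\|$, condition (EB) follows. □

The next lemma transfers strict complementarity from a given KKT point to the limit of the iterates. It adapts the argument of Güler and Ye [7].

**Lemma 5.5.** *Let $\hat v$ be a KKT point satisfying (SC). Suppose that points $v\in\mathcal N(\mu,1)$ converge to $v^*$ as $\mu\to0$, and that*
$$\langle S,\hat Z\rangle+\langle\hat S,Z\rangle\le C\mu \tag{5.3}$$
*for a constant $C>0$. Then $v^*$ satisfies (SC).*

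*Proof.* Lemma 3.1(i) with $\gamma=\mu/2$ gives $\langle Z^{-1},\hat Z\rangle+\langle S^{-1},\hat S\rangle\le2C$. Hence $\hat Z\preceq2CZ$ and $\hat S\preceq2CS$. In the limit, $2C(S^*+Z^*)\succeq\hat S+\hat Z\succ0$. □

**Theorem 5.2.** *Suppose that (A1)–(A3) hold and that $\{v_k\}$ has an accumulation point $v^*$ satisfying (SO). Suppose also that $x^*$ has some strictly complementary multiplier $(\hat y,\hat Z)$. Then the conclusions of Theorem 5.1 hold.*

*Proof.* By Lemma 5.4 and Theorem 5.1, it suffices to prove (SC) at $v^*$. By Lemma 4.2, we may assume that $v^*$ is a limit of points $v\in\mathcal N(\mu,1)$ with $\mu\to0$. At these points $\Phi(v)=O(\mu)$. Put $\xi=x-x^*$, $\sigma=\mu+\|\xi\|^2$ and $H=\nabla_x^2L(w^*)$. Then
$$\nabla g(x)^T\xi=O(\sigma),\qquad\mathcal A(x)\xi=S-S^*+O(\sigma). \tag{5.4}$$
We multiply the identity
$$\nabla_xL(w)=\nabla_xL(x,y^*,Z^*)-\nabla g(x)(y-y^*)-\mathcal A^*(x)(Z-Z^*)$$
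by $\xi$. Using (5.4) and $v\to v^*$, we obtain
$$\xi^TH\xi=\langle S-S^*,Z-Z^*\rangle+o(\sigma). \tag{5.5}$$
Since $\langle S,Z\rangle=O(\mu)$, the nonnegative numbers $\langle S,Z^*\rangle$ and $\langle S^*,Z\rangle$ are $O(\sigma)$.

The function $(\hat y-y^*)^Tg(\cdot)+\langle\hat Z-Z^*,X(\cdot)\rangle$ and its gradient vanish at $x^*$. Hence $\langle S,\hat Z-Z^*\rangle=O(\sigma)$, and
$$\langle S,\hat Z\rangle+\langle S^*,Z\rangle=O(\sigma). \tag{5.6}$$
By Lemma 5.5 with $\hat S=S^*$, it remains to show that $\|\xi\|^2=O(\mu)$.

Suppose instead that $\mu=o(\|\xi\|^2)$ and $\xi/\|\xi\|\to\bar\xi$ along a subsequence. Put $U=\mathcal A(x^*)\bar\xi$. Choose an orthonormal basis with $S^*=\operatorname{diag}(S_1,0)$, $S_1\succ0$, and $Z^*=\operatorname{diag}(0,Z_2)$. By (5.6), the blocks $S_{22}$ and $Z_{11}$ are $O(\sigma)$. With (5.4), this gives
$$\nabla g(x^*)^T\bar\xi=0,\qquad U_{22}=0,\qquad S_{12}/\|\xi\|\to U_{12}.$$
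The off-diagonal block of $S\circ Z=O(\mu)$ reads
$$S_{11}Z_{12}+Z_{12}S_{22}+S_{12}Z_{22}+Z_{11}S_{12}=O(\mu),$$
so $Z_{12}/\|\xi\|\to-S_1^{-1}U_{12}Z_2$. The diagonal blocks contribute only $o(\sigma)$ to (5.5). Dividing (5.5) by $\|\xi\|^2$ therefore yields
$$\bar\xi^TH\bar\xi=-2\langle Z^*,U(S^*)^\dagger U\rangle,$$
which contradicts (SO). □

**Corollary 5.1.** *Suppose that (A1)–(A3) hold, and let $x^*$ be a feasible accumulation point of $\{x_k\}$ at which (4.2) holds. If some multiplier at $x^*$ is strictly complementary and every multiplier satisfies (SO), then all but finitely many iterations are fast, and $\{v_k\}$ converges Q-quadratically to a KKT point with primal part $x^*$.*

*Proof.* Combine Theorem 4.1(iii) with Theorem 5.2. □

This covers the setting in which the central path was constructed in [15], with the MFCQ weakened to (4.2). For convex problems, no hypothesis on the iterates is needed.

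**Theorem 5.3.** *Let problem (1.1) be convex, suppose that (A1) and (A3) hold, and let $v_0\in\mathcal D$ and $\mu_0>0$ be arbitrary.*

(i) *If some KKT point satisfies (SC) and (SO), then all but finitely many iterations are fast, and $\{v_k\}$ converges Q-quadratically to a KKT point satisfying (SC).*

(ii) *If the problem is convex quadratic, then the same conclusion holds if and only if some KKT point satisfies (SC).*

*Proof.* Let $\hat v$ be a KKT point satisfying (SC). We first show that $\{v_k\}$ has an accumulation point $v^*$ satisfying (SC). By Lemma 4.2, we may assume that a subsequence consists of points $v\in\mathcal N(\mu,1)$ with $\mu\to0$.

For $Z\succeq0$, the Lagrangian is convex in $x$ and affine in $u$. So the map $T(w)=(\nabla_xL(w),g(x),X(x))$ is monotone on $\{Z\succeq0\}$. We have $T(\hat w)=(0,0,\hat S)$ and $\|T(w)+\mu w-(0,0,S)\|\le\mu$. Therefore $\langle T(w)-T(\hat w),w-\hat w\rangle\ge0$ and $\langle S,Z\rangle\le2p\mu$ give
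$$\|w-\hat w\|^2+\frac{\langle S,\hat Z\rangle+\langle\hat S,Z\rangle}{\mu}\le2p+(1+\|\hat w\|)\|w-\hat w\|.$$
This bounds $w$, hence also $S$, and it proves (5.3). Lemma 5.5 now provides $v^*$.

(i) Take $\hat v$ to satisfy (SO) as well. Then $\hat x$ is a strict local minimizer [4, Theorem 5.89], so convexity gives $x^*=\hat x$. Both $Z^*$ and $\hat Z$ have range $\ker X(\hat x)$, so $Z^*\succeq\gamma\hat Z$ for some $\gamma\in(0,1]$. The left side of (2.1) has the form $\xi^T\nabla^2f\,\xi+\langle Z^*,B(\xi)\rangle$, where $\nabla^2f\succeq0$ and $B(\xi)\succeq0$ by convexity. It is therefore at least $\gamma$ times its value at $\hat v$. Thus (SO) holds at $v^*$, and Lemma 5.4 and Theorem 5.1 apply.

(ii) Sufficiency follows from Lemma 5.4 and Theorem 5.1. Conversely, if all but finitely many iterations are fast, then Lemma 4.2(i) provides a KKT point satisfying (SC). □

**Remark 5.1.** Consider minimizing $x_1^2$ over $x\in\mathbf R^2$ subject to $\begin{pmatrix}0&x_1\\x_1&1\end{pmatrix}\succeq0$. There is no strictly feasible point, so the classical central path does not exist. The solutions $(0,x_2)$ and the multipliers $\operatorname{diag}(z,0)$, $z\ge0$, both form unbounded sets. Theorem 5.3(ii) still applies, because (SC) holds for $z>0$.

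## 6 Concluding remarks

We have determined the largest domain on which the AHO direction has a merit function for all problems, and we have built a line search method on that domain. Under (A1)–(A3), the same differentiable function gives global convergence in the sense of Theorem 4.1 and accepts the unit steps of the final phase. If an accumulation point is strictly complementary and satisfies a local error bound, that phase is Q-quadratic with one linear system per iteration.

The results have several limits. We give no bound on the work done before the fast iterations begin, and in particular no polynomial bound for linear SDP. For nonconvex problems the limit is a KKT point, which need not be a local minimizer. If no strictly complementary KKT point exists, Lemma 4.2 shows that infinitely many iterations are unsuccessful. We have not tested the method numerically.
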